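# Federated Multi-armed Bandits with Bit-Level Communications: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated multi-armed bandit (FMAB) problem, $N$ agents on a graph see different rewards and seek the arm that is best on average. The main theorem of Zhang et al. [2025b] states that their algorithm EpoInc-SE has individual regret $O(\sum_{i:\Delta_i>0}N^{-1}\Delta_i^{-1}\log T)$ and group regret $O(\sum_{i:\Delta_i>0}\Delta_i^{-1}\log T)$. We give a proof consisting of a one-step induction and one application of Hoeffding's inequality. It yields the same leading constant, and it works for every value of the network constant in the confidence radius.

One correction to the statement is needed. The original proof analyzes an update without rounding, and we show that the rounded update, as printed, can have linear regret. Our proof covers both the unrounded update and the rounded update in which each agent keeps its own rounding residual. For the latter it also gives the $O(\sqrt{\log T})$ communication bound, with messages of fixed length.

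## 1 Introduction

A bandit learner repeatedly pulls one of $K$ arms and is judged by its regret against the best arm. In the federated problem, the value of an arm is the average of its means at $N$ agents. No agent can learn this value alone, and each can talk only to its neighbors.

EpoInc-SE [Zhang et al., 2025b] runs successive elimination in epochs of linearly growing length, with one quantized averaging step per epoch. Theorem 1 of that paper asserts that each agent pays only a $1/N$ share of the usual logarithmic regret.

The reason is short. In epoch $r$, new data enter an estimate with weight $2/(r+2)$, while averaging contracts the old disagreement. Every agent therefore stays within $O(1/r)$ of the pooled sample mean, whatever the rewards are. This error fits inside the confidence radius, so the single-agent elimination argument applies. Table 1 shows what this removes.

**Table 1: The two proofs.**

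| Step | Zhang et al. [2025b] | This note |
|---|---|---|
| Consensus error | Unrolled recursion, imported bound on the rows of $\mathbf W^k$, weighted geometric sum | One-step induction |
| Rounding inside the recursion | Omitted | Same induction |
| Concentration | Interval for each arm and agent, from three sub-Gaussian lemmas | Hoeffding's inequality for a pooled difference |
| Elimination time | Quadratic inequality | One division |
| Message length | Tail bound and integration, in expectation | Triangle inequality, on every run |

**Related Works.** Successive elimination and its analysis are due to Even-Dar et al. [2006]. Zhu et al. [2021] introduced the heterogeneous gossip model. Zhang et al. [2025a] combined elimination with a consensus estimator, and Liu et al. [2025] did so on random graphs, with additional network terms of order $\log T$. Qiu et al. [2026] reduce distributed bandits to bandits with delays by running many gossip steps per block. These papers analyze other algorithms, and we know of no second proof for EpoInc-SE.

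Our tools are standard in distributed averaging. The one-step Euclidean contraction appears in Xiao and Boyd [2004]. Comparing each agent with a centralized estimator is the viewpoint of running consensus [Braca et al., 2008], and Zhang et al. use it too. Preserving the average by keeping the rounding residual is the device of Carli et al. [2007] and Frasca et al. [2009]. Koloskova et al. [2019, Section 3] review this device and the drift that occurs without it.

**Contribution.**

(1) **A short regret proof.** Appendices B.1 and B.2 contain the whole argument. Its only imported result is Hoeffding's inequality.

(2) **Fixed-length messages.** The same induction bounds every message deterministically (Theorem 2).

(3) **A correction.** The printed update can fail to eliminate any arm (Theorem 3). One locally known term repairs it.

Section 2 fixes the model and Section 3 recalls the algorithm. Section 4 states the results, and Section 5 concludes.

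## 2 Problem Formulation

**Communication Model.** The $N\ge2$ agents form a strongly connected graph of diameter $D$. The weight matrix $\mathbf W=[\omega_{j,k}]$ is doubly stochastic, and is positive exactly on the edges and the diagonal. Write $\operatorname{avg}(v)$ for the average of the coordinates of $v\in\mathbb R^N$, and set

$$
\lambda=\max\{\|\mathbf Wv\|_2:\ \|v\|_2=1,\ \operatorname{avg}(v)=0\},\qquad \kappa=\frac{2\sqrt N}{1-\lambda}.
$$

Then $\lambda<1$. For an undirected graph with Laplacian $\mathcal L$ and $\mathbf W=\mathbf I-\beta\mathcal L$, $0<\beta\le1/N$, the number $\lambda$ is the second eigenvalue $\lambda_2$. Appendix A checks both facts.

**System Model.** There are $K$ arms and $T\ge2$ time slots. At time $t$, agent $j$ pulls arm $A_j(t)$. Its successive pulls of arm $i$ reveal an i.i.d. $[0,1]$-valued sequence with mean $\mu_{i,j}$, and these sequences are independent. The global means $\mu_i=N^{-1}\sum_j\mu_{i,j}$ have a unique maximizer $i^*$. The gaps are $\Delta_i=\mu_{i^*}-\mu_i$.

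**Individual and group regret.** These are

$$
\mathbb E[R_j(T)]=\mathbb E\sum_{t=1}^T\Delta_{A_j(t)},\qquad \mathbb E[R(T)]=\sum_{j=1}^N\mathbb E[R_j(T)].\tag{1}
$$

**Communication cost.** $C(T)$ is the total number of bits sent. A broadcast to an agent's neighbors is counted once.

## 3 The Algorithm EpoInc-SE

The design is that of Zhang et al. [2025b], apart from the residual term in Section 3.3.

### 3.1 Epoch-based Exploration

The agents keep a candidate set $\mathcal S$, initially containing all arms. Fix an integer $a\ge1$. Epoch $r=0,1,\dots$ consists of $a(r+1)$ sweeps, and in a sweep each agent pulls each candidate once. By the end of epoch $r$, each agent has pulled each candidate

$$\tau_r=a(r+1)(r+2)/2$$

times. Let $\bar X_{i,j}^r$ be agent $j$'s average reward from arm $i$ within epoch $r$.

For the analysis, let $\hat\mu_i^r$ be the *pooled mean* of the first $\tau_r$ terms of all $N$ reward sequences of arm $i$. It is defined whether or not the arm survives to epoch $r$.

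### 3.2 Difference Communication

Agent $j$ holds an estimate $\tilde\mu_{i,j}^r$ and publishes a value $\bar\mu_{i,j}^r$. With *exact messages*, the two are equal.

With *rounded messages*, the estimate is rounded up to a multiple of $h_r=2^{-\lceil1+\log_2r\rceil}$, where we set $h_0=1/2$. The agent broadcasts the integer $(\bar\mu_{i,j}^r-\bar\mu_{i,j}^{r-1})/h_r$, with $\bar\mu_{i,j}^{-1}=0$. Note that $1/(4r)<h_r\le1/(2r)$ for $r\ge1$.

In both cases,

$$
0\le\bar\mu_{i,j}^r-\tilde\mu_{i,j}^r\le\frac1{r+1}.\tag{2}
$$

Estimates are computed and sent only for candidates, and only while $|\mathcal S|>1$.

### 3.3 Consensus Estimation

Bold symbols denote vectors indexed by the agents. Start from $\tilde{\boldsymbol\mu}_i^0=\bar{\mathbf X}_i^0$, and at the end of epoch $r\ge1$ set

$$
\tilde{\boldsymbol\mu}_i^r=\frac r{r+2}\Big(\mathbf W\bar{\boldsymbol\mu}_i^{r-1}+\underbrace{\tilde{\boldsymbol\mu}_i^{r-1}-\bar{\boldsymbol\mu}_i^{r-1}}_{\text{residual}}\Big)+\frac2{r+2}\bar{\mathbf X}_i^r.\tag{3}
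$$

With exact messages the residual vanishes, and (3) is precisely the recursion that Zhang et al. analyze (their equation (13)). Their printed update (their equation (5)) uses rounded messages and has no residual:

$$
\tilde{\boldsymbol\mu}_i^r=\frac r{r+2}\mathbf W\bar{\boldsymbol\mu}_i^{r-1}+\frac2{r+2}\bar{\mathbf X}_i^r.\tag{4}
$$

We use (3) everywhere except in Theorem 3.

### 3.4 Arm Elimination

The confidence radius, with confidence parameter $\delta=T^{-2}$, is

$$
U_r=\rho_r+\frac b{r+2},\qquad \rho_r=\sqrt{\frac{\log T}{N\tau_r}}.\tag{5}
$$

Zhang et al. take $b=1+2C/(1-\lambda_2)$, with $C=\sqrt N$ or, on balanced graphs, $C=1$. We allow any constant $b\ge0$.

At the end of epoch $r$, agent $j$ *flags* a candidate $i$ if

$$
\max_{i'\in\mathcal S}\tilde\mu_{i',j}^r-\tilde\mu_{i,j}^r\ge2U_r.\tag{6}
$$

The flag carries the deadline $r+\lceil D/(a(r+1))\rceil$. Every agent broadcasts each new flag once, in the next sweep. At the end of an epoch, the agents delete in index order the arms for which some deadline has arrived, always sparing the last candidate.

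At least $D$ sweeps pass between a flag's creation and its deadline, so every agent receives it in time. Hence the agents always share the same set $\mathcal S$. Only flagged arms leave it, and an arm flagged in epoch $r$ leaves by the end of epoch $r+d$ unless it is the last candidate. Here $d=\lceil D/a\rceil$.

The regret proof uses nothing else about the flags. The original pseudocode, unlike its accompanying text, runs the test one epoch late and has $|\mathcal S|D$ in place of $D$. That version is covered by taking $d=1+\lceil KD/a\rceil$.

## 4 Analysis

The analysis rests on one deterministic estimate.

**Lemma 1.** *Under (2) and (3), every estimate computed by the algorithm satisfies*

$$|\tilde\mu_{i,j}^r-\hat\mu_i^r|\le\frac{\kappa}{r+2}.$$

*Proof Sketch of Lemma 1.* The estimates average to $\hat\mu_i^r$. After scaling by $r+2$, their distance from that average is multiplied by at most $\lambda$ and increased by at most $2\sqrt N$ in each epoch. It therefore never exceeds $\kappa$. See Appendix B.1.

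### 4.1 Upper Bound

Put $T_0=\exp\big(8aN\max\{\kappa-b,0\}^2\big)$. Thus $T_0=1$ when $b\ge\kappa$.

**Theorem 1 (Regret).** *Run EpoInc-SE with update (3), exact or rounded messages, and any $b\ge0$. For every agent $j$ and every $T\ge T_0$,*

$$
\mathbb E[R_j(T)]\le\sum_{i:\Delta_i>0}\frac1{\Delta_i}\left(4\sqrt{\frac{\log T}N}+\sqrt{\frac a2}\,(4b+d+2)\right)^2+K.\tag{7}
$$

*In particular, as $T\to\infty$:*

*(i) the individual regret is at most $(16+o(1))\sum_{i:\Delta_i>0}N^{-1}\Delta_i^{-1}\log T$;*

*(ii) the group regret is at most $(16+o(1))\sum_{i:\Delta_i>0}\Delta_i^{-1}\log T$.*

*Proof Sketch of Theorem 1.* With high probability, every agent sees $i^*$ ahead of $i$ by more than $\Delta_i-2U_r$. This one inequality both protects $i^*$ and eliminates $i$ once $4U_r\le\Delta_i$. See Appendix B.2.

**Remark 1.** Parts (i) and (ii) are the conclusions of Theorem 1 of Zhang et al., with the leading constant of their Appendix D.2, for both choices of $C$. They hold even for $b=0$, so the agents need not know the spectral gap.

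**Remark 2.** For the undirected networks of Section 2 with $C=\sqrt N$, we have $b=\kappa+1$, and (7) holds at every horizon. For $C=1$ we claim the explicit bound (7) only from $T_0$ on. The original finite-horizon calculation for $C=1$ uses $\sum_k|(\mathbf W^m)_{j,k}-1/N|<\lambda_2^m$. This fails already at $m=0$, where the left side is $2-2/N$.

**Theorem 2 (Communication).** *With update (3) and rounded messages, every estimate message fits in $B=\lceil\log_2(16\kappa+25)\rceil$ bits. As $T\to\infty$,*

$$
\mathbb E[C(T)]\le8B\sqrt{\frac{2N\log T}a}\sum_{i:\Delta_i>0}\frac1{\Delta_i}+O(1).\tag{8}
$$

*Proof Sketch of Theorem 2.* By Lemma 1, a published value moves by $O(\kappa/r)$ in epoch $r$, which is $O(\kappa)$ grid steps. The proof of Theorem 1 bounds the number of epochs. See Appendix B.3.

**Remark 3.** The factor $B$ does not depend on $T$. It has the same order as the original bound on the *expected* message length with $C=\sqrt N$, which Zhang et al. absorb into their $O(\cdot)$.

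### 4.2 Lower Regret Bound for the Printed Update

The residual cannot be dropped from Theorem 1.

**Theorem 3.** *Run EpoInc-SE with update (4), rounded messages, and any $b\ge1$. If all rewards lie in $[7/16,1/2]$, then no arm is ever eliminated, on any network. Hence*

$$\mathbb E[R_j(T)]\ge\lfloor T/K\rfloor\sum_i\Delta_i.$$

*Proof Sketch of Theorem 3.* Each epoch moves an estimate by less than half a grid step, and rounding undoes the move. See Appendix B.4.

## 5 Conclusion

The regret and communication bounds for EpoInc-SE both follow from one deterministic fact: every agent stays within $\kappa/(r+2)$ of the pooled mean. This holds with exact messages, and with rounded messages when the residual is kept. The information-theoretic lower bound of Zhang et al. is a separate result, which we neither use nor reprove.

## A Appendix / Preliminaries

**Hoeffding's inequality** [Hoeffding, 1963, Theorem 2]. Let $Z$ be a sum of $m$ independent variables, each confined to an interval of length $c$. Then $\mathbb P(Z\le\mathbb EZ-u)\le\exp(-2u^2/(mc^2))$ for $u>0$.

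**The number $\lambda$.** Double stochasticity gives

$$\|v\|_2^2-\|\mathbf Wv\|_2^2=\tfrac12\sum_{j,k,l}\omega_{j,k}\,\omega_{j,l}\,(v_k-v_l)^2.$$

The terms with $l=j$ show that this is positive unless $v$ is constant, so $\lambda<1$. For an undirected graph, $0\le v^\top\mathcal Lv\le\sum_{j<k}(v_j-v_k)^2\le N\|v\|_2^2$. Thus $\mathbf I-\beta\mathcal L$ is positive semidefinite for $0<\beta\le1/N$, and $\lambda=\lambda_2$.

## B Appendix / Proofs

### B.1 Proof of Lemma 1

Fix an arm and drop its index. For $r\ge1$ put $\mathbf e=\bar{\boldsymbol\mu}^{r-1}-\tilde{\boldsymbol\mu}^{r-1}$, which lies in $[0,1/r]^N$ by (2). Then (3) reads

$$
(r+2)\tilde{\boldsymbol\mu}^r=r\mathbf W\tilde{\boldsymbol\mu}^{r-1}+r(\mathbf W\mathbf e-\mathbf e)+2\bar{\mathbf X}^r.\tag{9}
$$

The pooled mean satisfies $(r+2)\hat\mu^r=r\hat\mu^{r-1}+2\operatorname{avg}(\bar{\mathbf X}^r)$, and $\mathbf W$ preserves averages. Since $\operatorname{avg}(\tilde{\boldsymbol\mu}^0)=\hat\mu^0$, we get $\operatorname{avg}(\tilde{\boldsymbol\mu}^r)=\hat\mu^r$ for all $r$.

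It therefore suffices to show $(r+2)\,s(\tilde{\boldsymbol\mu}^r)\le\kappa$, where $s(v)=\|v-\operatorname{avg}(v)\mathbf 1\|_2$ is the distance from $v$ to the constant vectors. This seminorm satisfies $s(\mathbf Wv)\le\lambda s(v)$, and $s(v)\le c\sqrt N/2$ for $v\in[0,c]^N$.

At $r=0$ we have $2s(\bar{\mathbf X}^0)\le\sqrt N\le\kappa$. For $r\ge1$, (9) and the induction hypothesis give

$$
(r+2)\,s(\tilde{\boldsymbol\mu}^r)\le\lambda r\,s(\tilde{\boldsymbol\mu}^{r-1})+2r\,s(\mathbf e)+2s(\bar{\mathbf X}^r)\le\lambda\kappa+\sqrt N+\sqrt N=\kappa.\qquad\square
$$

### B.2 Proof of Theorem 1

Put $\ell=\sqrt{2\log T/(aN)}$. Then $\ell/(r+2)\le\rho_r\le\ell/(r+1)$, and $T\ge T_0$ means $\kappa\le b+\ell/4$.

**One good event.** Let $\mathcal F$ be the event that

$$
\hat\mu_{i^*}^r-\hat\mu_i^r>\Delta_i-\tfrac32\rho_r\qquad\text{for all } i\ne i^* \text{ and } 0\le r<T.
$$

Each difference has mean $\Delta_i$ and is a sum of $2N\tau_r$ independent terms of range $1/(N\tau_r)$. By Hoeffding's inequality, each condition fails with probability at most $\exp(-\tfrac94N\tau_r\rho_r^2)=T^{-9/4}$. Hence $\mathbb P(\mathcal F^c)\le K/T$.

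**Sample counts.** Assume $\mathcal F$. By Lemma 1, whenever $i^*$ and $i\neq i^*$ are candidates in a completed epoch $r$, every agent $j$ has

$$
\tilde\mu_{i^*,j}^r-\tilde\mu_{i,j}^r>\Delta_i-\frac32\rho_r-\frac{2b+\ell/2}{r+2}\ge\Delta_i-2U_r.\tag{10}
$$

The right side exceeds $-2U_r$, so $i^*$ is never flagged. At $r_i=\lfloor4(\ell+b)/\Delta_i\rfloor$ we have $U_{r_i}\le(\ell+b)/(r_i+1)<\Delta_i/4$. The right side of (10) then exceeds $2U_{r_i}$, so arm $i$ is flagged if it is still a candidate. Thus no agent pulls $i$ after epoch $r_i+d$.

**Regret.** On $\mathcal F$, since $\Delta_i\le1$, arm $i$ costs each agent at most

$$
\Delta_i\,\tau_{r_i+d}\le\frac{a\Delta_i}2(r_i+d+2)^2\le\frac a{2\Delta_i}(4\ell+4b+d+2)^2.
$$

This is the $i$-th term of (7). The event $\mathcal F^c$ contributes at most $T\cdot K/T=K$. This proves (7) and (i), and summing over the agents gives (ii). $\square$

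### B.3 Proof of Theorem 2

**Message size.** For $r\ge1$ we have $|\hat\mu_i^r-\hat\mu_i^{r-1}|\le2/(r+2)$. Together with Lemma 1 and (2), this gives

$$
|\bar\mu_{i,j}^r-\bar\mu_{i,j}^{r-1}|\le\frac{2+2\kappa+1}r<(8\kappa+12)\,h_r.
$$

At $r=0$ the transmitted integer is $0$, $1$ or $2$. So it always takes one of at most $16\kappa+25$ values, and $B$ bits suffice.

**Number of estimate messages.** Let $T\ge T_0$. On $\mathcal F$, an agent sends at most $M=\sum_{i\ne i^*}(r_i+d+1)$ estimates of suboptimal arms. It sends at most $M$ estimates of $i^*$, because it stops when one candidate remains. On any run it sends at most $T$ estimates, since each follows a fresh pull. The expected cost of all estimates is therefore at most

$$NB(2M+K)\le8NB\ell\sum_{i\ne i^*}\Delta_i^{-1}+O(1).$$

**Flags.** An arm is flagged in at most $d+1$ epochs, and the epoch determines the deadline. Each agent thus broadcasts at most $K(d+1)$ flags. Encoding a deadline by the number of epochs remaining, a flag takes $\lceil\log_2(K(d+1))\rceil$ bits. This cost is independent of $T$, and (8) follows. $\square$

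### B.4 Proof of Theorem 3

We show by induction that, for all arms and agents,

$$
\frac12-\frac1{8(r+2)}\le\tilde\mu_{i,j}^r\le\frac12\qquad\text{and}\qquad\bar\mu_{i,j}^r=\frac12.
$$

The first statement holds at $r=0$. It implies the second at the same $r$, because $1/2$ is a grid point and $1/(8(r+2))<h_r/2$. Conversely, if the second holds at $r-1$, then (4) gives

$$\tilde\mu_{i,j}^r=\frac12-\frac2{r+2}\Big(\frac12-\bar X_{i,j}^r\Big),$$

which implies the first at $r$.

Any two estimates in epoch $r$ therefore differ by at most $1/(8(r+2))<2U_r$. Test (6) never fires, and every arm is pulled at least $\lfloor T/K\rfloor$ times by every agent. $\square$

The same argument applies to rounding to the nearest grid point. It also applies if the epoch-0 values are sent unrounded: the estimates of epochs 0 and 1 then lie in $[7/16,1/2]$ and raise no flag, and the induction starts from $\bar\mu_{i,j}^1=1/2$.
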